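\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ppi}{\mathcal{P}_{\pi}(\Theta)}
\newcommand{\rh}[1]{\hat{\rho}_{\lambda,#1}}

\begin{document}

\title{A Short Proof of the PAC-Bayesian Oracle Inequalities\\ for Treatment Allocation Under Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{Pellatt}, a pair of sharp oracle-type inequalities for Gibbs treatment rules under a budget constraint. One inequality concerns a fixed budget and the other a fixed price on cost. Both follow from a single comparison between the estimated rule and a non-random competitor, which uses only the inequalities of Jensen, Markov and Hoeffding. No assumption is added and the bounds improve. For a fixed budget the complexity penalty is halved, and for a fixed price a factor $\sqrt{\log n}$ disappears from the remainder. Pellatt's bounds for a normal prior follow as a corollary.
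\end{abstract}

\section{Introduction}

This paper revisits the regret guarantees for the treatment rules of \citet{Pellatt}. A policy maker has experimental data on outcomes and costs and may be unable to afford treating everyone who would gain. Pellatt proposes randomizing over a family of assignment rules, with weights that are exponential in empirical welfare less $u$ times empirical cost. The price $u$ is either set in advance or estimated so that a given budget is met in the sample. His main result, Theorem 4.2 there, covers both choices. It says that with high probability the regret of the resulting rule exceeds the best complexity-penalized regret within the relevant budget by no more than an explicit remainder.

The original proof controls the regret of the estimated rule, its cost and the value of the empirical objective one at a time, and then assembles the pieces by duality. Each of these quantities depends on the sample in a nonlinear way, and bounding them takes most of the work. We show that they need not be bounded separately.

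Two observations are responsible. First, the theorem involves only \emph{differences} between the estimated rule and a competitor. Two treatment probabilities differ by at most one, so the difference of two losses obeys the same bound as a single loss, and one exponential moment controls both rules at no extra charge. Second, if cost is left in empirical form, then the price cancels from that exponential moment. One event therefore serves every price, including an estimated one. Lemma \ref{lem:key} combines the two observations.

Section \ref{sec:lit} reviews earlier arguments and Section \ref{sec:setup} fixes the setting. The results are stated in Section \ref{sec:analysis}, and Section \ref{sec:conclusion} concludes. Appendix A contains complete proofs, which invoke no result from \citet{Pellatt}.

\section{Related Literature}\label{sec:lit}

Pellatt's rules extend the empirical welfare approach of \citet{KT}; \citet{KLR} study related stochastic rules without a budget. The only earlier proof of his theorem that we know is his own. For a fixed price it has two long branches. One bounds the cost of the estimated rule, passing through the convexity lemma of \citet{Maurer04}, the bound of \citet{Seeger}, and the estimate of \citet{Lever} for the divergence between the empirical and population Gibbs measures. The other bounds the log partition function using McDiarmid's inequality and a discretization taken from \citet{Freund}. For a fixed budget he gives a different argument, with two PAC-Bayesian bounds, a case distinction and duality at an enlarged, random budget. We use none of these steps. We retain the elementary calculus behind his Lemma 3.1, which is redone in Lemma \ref{lem:price}.

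The general-purpose oracle inequality for Gibbs posteriors, such as Theorem 4.2 of \citet{ARC}, applies a PAC-Bayesian bound once in each direction. \citet{WangYang} give a recent two-sided argument under a Bernstein condition. Applied to regret plus $u$ times cost, the former result puts the coefficient $2/\lambda$ on the divergence, where Pellatt's fixed-price inequality has $1/\lambda$. It also requires $u$ to be non-random.

Our ingredients have well-known sources. Taking exponential moments of a loss difference is the idea behind the relative bounds of \citet{Catoni} and the excess risk bounds of \citet{Zhang}; see also \citet{GM}. Lemma \ref{lem:key} is a bound of this type, with a randomized competitor and a free price. \citet{Maurer24} works directly with the Gibbs density, as we do, and removes logarithmic factors from generalization bounds like those of \citet{Lever}. That an approximate minimizer of a Lagrangian is approximately optimal for the budget it happens to spend goes back to \citet{Everett}. Multipliers also appear in the constrained learning bounds of \citet{Chamon}, which rest on uniform convergence. What we add is an arrangement of these ideas in which one computation yields both parts of Pellatt's theorem.

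\section{Setup and Assumptions}\label{sec:setup}

\subsection{Statistical Setting}

The setting and assumptions are those of \citet{Pellatt}. A unit has covariates $X\in\mathcal{X}$, a treatment indicator $D\in\{0,1\}$, potential outcomes $Y_0,Y_1$ and potential costs $C_0,C_1$. One observes $Z=(Y,C,D,X)$, where $Y=Y_D$ and $C=C_D$.

\begin{assumption}\label{as:data}
(i) The sample $S=(Z_1,\dots,Z_n)$ consists of independent copies of $Z$.
(ii) Given $X$, the vector $(Y_0,Y_1,C_0,C_1)$ is independent of $D$.
(iii) $|Y|\le M_y/2$ and $|C|\le M_c/2$ for positive constants $M_y,M_c$.
(iv) The known propensity score $e(x)=P(D=1\mid X=x)$ takes values in $[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2)$.
\end{assumption}

A treatment rule is a measurable map $f:\mathcal{X}\to[0,1]$. With $f^*(x)=1\{E[Y_1-Y_0\mid X=x]>0\}$, its regret and cost are
\[
R(f)=E\big[(Y_1-Y_0)(f^*(X)-f(X))\big],\qquad K(f)=E\big[(C_1-C_0)f(X)\big].
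\]
Put $w_i=D_i/e(X_i)-(1-D_i)/(1-e(X_i))$, $\delta_{y,i}=w_iY_i$ and $\delta_{c,i}=w_iC_i$. By Assumption \ref{as:data},
\[
R_n(f)=\frac1n\sum_{i=1}^n\delta_{y,i}\big(f^*(X_i)-f(X_i)\big),\qquad
K_n(f)=\frac1n\sum_{i=1}^n\delta_{c,i}f(X_i)
\]
are unbiased for $R(f)$ and $K(f)$, and
\begin{equation}\label{eq:scores}
|\delta_{y,i}|\le \frac{M_y}{2\kappa},\qquad |\delta_{c,i}|\le \frac{M_c}{2\kappa}.
\end{equation}

\subsection{PAC-Bayesian Setting}

Let $\{f_\theta:\theta\in\Theta\}$ be a family of $\{0,1\}$-valued rules. We write $R(\theta)$ for $R(f_\theta)$, and likewise for $K$, $R_n$ and $K_n$.

\begin{assumption}\label{as:prior}
The space $\Theta$ is standard Borel, $R_n(\theta)$ and $K_n(\theta)$ are jointly measurable in $(S,\theta)$, and $\pi$ is a non-random probability measure on $\Theta$.
\end{assumption}

Let $\Ppi$ be the set of probability measures $\rho\ll\pi$, and let $\KL(\rho,\pi)=\int\log(d\rho/d\pi)\,d\rho$. For any bounded measurable function $A$ on $\Theta$ we abbreviate
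\[
A(\rho)=\int_\Theta A(\theta)\,d\rho(\theta).
\]
Thus $R(\rho)$ and $K(\rho)$ are the regret and cost of the Gibbs rule $f_{G,\rho}(x)=\int f_\theta(x)\,d\rho(\theta)$. The measures that meet a budget $B\in\mathbb{R}\cup\{\infty\}$ form the set $\mathcal{E}_B=\{\rho\in\Ppi:K(\rho)\le B\}$.

For a price $u\ge0$ define
\[
L_u=R+uK,\qquad L_{n,u}=R_n+uK_n,\qquad M(u)=M_y+uM_c.
\]
Given $\lambda>0$, the Gibbs posterior $\rh{u}$ is defined by
\begin{equation}\label{eq:posterior}
\frac{d\rh{u}}{d\pi}(\theta)=\frac{e^{-\lambda L_{n,u}(\theta)}}{\int e^{-\lambda L_{n,u}}\,d\pi}.
\end{equation}
The unknown $f^*$ cancels from this ratio. The estimated price for a finite budget $B$ is
\[
\hat u(B,\lambda)=\underset{u\ge0}{\arg\max}\ \Big\{R_n(\rh{u})+u\big[K_n(\rh{u})-B\big]+\frac1\lambda\KL(\rh{u},\pi)\Big\}.
\]
Replacing $(R_n,K_n)$ by $(R,K)$ throughout defines the non-random counterparts $\rho^*_{\lambda,u}$ and $u^*(B,\lambda)$. For $B=\infty$ both prices are zero. The two parts of the theorem use the two parts of the next condition.

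\begin{assumption}\label{as:cq}
(i) $\pi\{\theta:K(\theta)<B\}>0$ and, almost surely, $\pi\{\theta:K_n(\theta)<B\}>0$.
(ii) Under $\theta\sim\pi$, the variance of $K(\theta)$ is positive and, almost surely, so is that of $K_n(\theta)$.
\end{assumption}

\subsection{Initial Properties of the Gibbs Posterior}

We record two deterministic facts. The first is the classical Gibbs variational principle.

\begin{lemma}\label{lem:gibbs}
Let $A$ be bounded and measurable and let $\lambda>0$. For every $\rho\in\Ppi$,
\[
-\frac1\lambda\log\int e^{-\lambda A}\,d\pi\le A(\rho)+\frac1\lambda\KL(\rho,\pi),
\]
with equality when $d\rho/d\pi$ is proportional to $e^{-\lambda A}$.
\end{lemma}

The second fact is the first-order condition for the price.

\begin{lemma}\label{lem:price}
Let $A,H$ be bounded and measurable, let $\lambda>0$, and let $B\in\mathbb{R}$ satisfy $\pi\{H<B\}>0$. Let $\rho_u$ have $\pi$-density proportional to $e^{-\lambda(A+uH)}$. Then
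\[
\psi(u)=A(\rho_u)+u\big[H(\rho_u)-B\big]+\frac1\lambda\KL(\rho_u,\pi)
\]
has a unique maximizer $\bar u$ on $[0,\infty)$, and $H(\rho_{\bar u})\le B$, with equality if $\bar u>0$. Moreover, for all $\rho\in\Ppi$,
\begin{equation}\label{eq:attain}
A(\rho_{\bar u})+\frac1\lambda\KL(\rho_{\bar u},\pi)\le A(\rho)+\frac1\lambda\KL(\rho,\pi)+\bar u\big[H(\rho)-B\big].
\end{equation}
In particular, $\rho_{\bar u}$ minimizes $A(\rho)+\KL(\rho,\pi)/\lambda$ subject to $H(\rho)\le B$.
\end{lemma}

This lemma shows that the prices and minima in the theorems below exist. Beyond that, the main theorem takes just one thing from it: for finite $B$ satisfying Assumption \ref{as:cq} (i), the price $\hat u=\hat u(B,\lambda)$ almost surely obeys
\begin{equation}\label{eq:slack}
\hat u\,K_n(\rh{\hat u})=\hat u\,B.
\end{equation}

\section{PAC-Bayesian Analysis}\label{sec:analysis}

\subsection{Regret Bounds and Oracle-Type Inequalities}

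Throughout this section Assumptions \ref{as:data} and \ref{as:prior} are in force, $\lambda>0$ and $\epsilon\in(0,1]$. Define
\[
r(v,\epsilon)=\frac{\lambda M(v)^2}{8n\kappa^2}+\frac1\lambda\log\frac1\epsilon,\qquad
s(\epsilon)=\sqrt{\frac{M_c^2\log(1/\epsilon)}{2n\kappa^2}}.
\]
Our basic comparison distinguishes the price $u$ at which a rule is fitted from the price $v$ at which it is evaluated.

\begin{lemma}\label{lem:key}
Fix $v\ge0$ and a non-random $\rho\in\Ppi$. With probability at least $1-\epsilon$, simultaneously for all $u\ge0$,
\[
L_v(\rh{u})-L_v(\rho)+(u-v)\big[K_n(\rh{u})-K_n(\rho)\big]\le\frac1\lambda\KL(\rho,\pi)+r(v,\epsilon).
\]
\end{lemma}

Taking $v=0$ and $u=\hat u$ gives part (a) of the next theorem. Taking $v=u$ gives part (b).

\begin{theorem}\label{thm:sharp}
(a) Let $B\in\mathbb{R}\cup\{\infty\}$ satisfy Assumption \ref{as:cq} (i) and put $\hat u=\hat u(B,\lambda)$. With probability at least $1-\epsilon$,
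\[
R(\rh{\hat u})\le\min_{\rho\in\mathcal{E}_B}\Big\{R(\rho)+\frac1\lambda\KL(\rho,\pi)\Big\}+r(0,\epsilon/2)+\hat u\,s(\epsilon/2).
\]
(b) For each fixed $u\ge0$, with probability at least $1-\epsilon$,
\[
L_u(\rh{u})\le\min_{\rho\in\Ppi}\Big\{L_u(\rho)+\frac1\lambda\KL(\rho,\pi)\Big\}+r(u,\epsilon).
\]
\end{theorem}

Enlarging the right-hand sides gives Pellatt's theorem, which we state with its original constants.

\begin{theorem}[Pellatt's Theorem 4.2]\label{thm:main}
(a) Let $B\in\mathbb{R}\cup\{\infty\}$ satisfy Assumption \ref{as:cq} (i) and put $\hat u=\hat u(B,\lambda)$. With probability at least $1-\epsilon$,
\[
R(\rh{\hat u})\le\min_{\rho\in\mathcal{E}_B}\Big\{R(\rho)+\frac2\lambda\KL(\rho,\pi)\Big\}
+\frac2\lambda\Big[\frac{\lambda^2M_y^2}{8n\kappa^2}+\log\frac3\epsilon\Big]
+\hat u\sqrt{\frac{M_c^2\log(3/\epsilon)}{2n\kappa^2}}.
\]
(b) Under Assumption \ref{as:cq} (ii), for each fixed $u\ge0$, with probability at least $1-\epsilon$,
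\[
R(\rh{u})\le\min_{\rho\in\mathcal{E}_{K(\rh{u})}}\Big\{R(\rho)+\frac1\lambda\KL(\rho,\pi)\Big\}+uU_1+U_2,
\]
where
\begin{align*}
U_1&=\frac{\sqrt2\,M(u)}{\kappa\sqrt n}\sqrt{\log(2\sqrt n)+\log\frac4\epsilon}+\frac{\lambda M(u)^2}{2n\kappa^2},\\
U_2&=\sqrt{\frac{M(u)^2\log(4/\epsilon)}{2n\kappa^2}}+\frac1\lambda\Big[\frac{\lambda^2(M_y^2+uM_c^2)}{8n\kappa^2}+(1+u)\log\frac4\epsilon\Big].
\end{align*}
\end{theorem}

The comparison class in part (b) is random, since it is determined by the unobserved population cost of the estimated rule. This causes no difficulty here. Theorem \ref{thm:sharp} (b) holds against every competitor at once, and for a competitor that costs no more than $\rh{u}$ the cost terms can simply be dropped. We therefore obtain part (b) with $r(u,\epsilon)$ in place of $uU_1+U_2$. For fixed $u>0$ and $\epsilon$, and $\lambda$ of order $\sqrt n$, this lowers the remainder from order $\sqrt{\log(n)/n}$ to order $1/\sqrt n$.

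\subsection{Normal Prior}\label{sec:normal}

For linear threshold rules the divergence term can be made explicit. We use the Gaussian smoothing of \citet{ARC}, with the variances chosen in \citet{Pellatt}. This subsection plays no part in the proof of Theorem \ref{thm:main}.

\begin{assumption}\label{as:normal}
We have $\Theta=\mathbb{R}^q$, $\pi=N(0,I_q/q)$ and $f_\theta(x)=1\{\phi(x)^\intercal\theta>0\}$ for a measurable map $\phi:\mathcal{X}\to\mathbb{R}^q$. For some $\nu>0$, all unit vectors $\theta,\theta'$ satisfy
$P[(\phi(X)^\intercal\theta)(\phi(X)^\intercal\theta')<0]\le\nu\|\theta-\theta'\|$.
\end{assumption}

\begin{corollary}\label{cor:normal}
Suppose Assumption \ref{as:normal} holds and put $d_n=\frac q2\big[\log(4n)+\frac1{4n}\big]$.

(a) Let $B\in\mathbb{R}\cup\{\infty\}$ satisfy Assumption \ref{as:cq} (i), and put $\hat u=\hat u(B,\lambda)$ and $u^*=u^*(B,\lambda/2)$. With probability at least $1-\epsilon$, for all $\theta\ne0$ with $K(\theta)\le B$,
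\[
R(\rh{\hat u})\le R(\theta)+\frac{\nu M(u^*)}{\sqrt n}+\frac{2d_n}{\lambda}+r(0,\epsilon/2)+\hat u\,s(\epsilon/2).
\]

(b) For each fixed $u\ge0$, with probability at least $1-\epsilon$, for all $\theta\ne0$ with $K(\theta)\le K(\rh{u})$,
\[
R(\rh{u})\le R(\theta)+\frac{\nu M(u)}{\sqrt n}+\frac{d_n}{\lambda}+r(u,\epsilon).
\]
\end{corollary}

Pellatt's Theorem 4.3 takes $\theta$ to be a regret minimizer within the budget, assumed to exist and to be nonzero. It sets $\lambda=\kappa\sqrt{nq}/M_y$ in (a) and $\lambda=\kappa\sqrt{nq}/M(u)$ in (b). The corollary implies that theorem; the constants are compared at the end of the appendix.

\section{Conclusion}\label{sec:conclusion}

We derived both of Pellatt's oracle-type inequalities, with smaller right-hand sides, from one exponential moment of a loss difference. The argument shows that these inequalities do not depend on a generalization bound for the cost of the estimated rule. Such bounds remain useful for a different purpose, which is to tell the policy maker what a chosen rule will cost. As in the original, the fixed-budget inequality concerns regret and does not assert that the population budget is met.

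\appendix
\section*{Appendix A: Proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Preliminaries}

Besides the inequalities of Jensen and Markov, we use the following bounds of \citet{Hoeffding}. Let $\bar\xi$ be the average of $n$ independent random variables with values in $[-b/2,b/2]$. Then, for $t\in\mathbb{R}$ and $\epsilon\in(0,1]$,
\begin{equation}\label{eq:hoeffding}
E\,e^{t(E\bar\xi-\bar\xi)}\le e^{t^2b^2/(8n)},\qquad
P\Big(\bar\xi>E\bar\xi+b\sqrt{\log(1/\epsilon)/(2n)}\Big)\le\epsilon.
\end{equation}

\subsection{Proofs for Section \ref{sec:setup}}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
We may assume $\KL(\rho,\pi)<\infty$. With $p=d\rho/d\pi$, Jensen's inequality gives
\[
\int e^{-\lambda A}\,d\pi\ge\int_{\{p>0\}}e^{-\lambda A-\log p}\,d\rho\ge e^{-\lambda A(\rho)-\KL(\rho,\pi)}.
\]
If $p$ is proportional to $e^{-\lambda A}$, then $p>0$ and the middle integrand is constant, so both steps are equalities.
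\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:price}]
By the equality case of Lemma \ref{lem:gibbs},
\[
\psi(u)=-\frac1\lambda\log\int e^{-\lambda[A+u(H-B)]}\,d\pi .
\]
As $u\to\infty$ the integrand increases to infinity on $\{H<B\}$. Hence the continuous function $\psi$ tends to $-\infty$ and has a maximizer $\bar u$. Since $A$ and $H$ are bounded, we may differentiate under the integral to get $\psi'(u)=H(\rho_u)-B$ and $\psi''(u)=-\lambda\operatorname{Var}_{\rho_u}(H)$. If $H$ is $\pi$-almost surely constant then $\psi'<0$, and otherwise $\psi''<0$. In both cases $\bar u$ is unique.\footnote{Also, for $t\ge0$ we have $\bar u\le t$ if and only if $H(\rho_t)\le B$, which shows that $\hat u(B,\lambda)$ is measurable.} At the maximizer $\psi'(\bar u)\le0$, with equality if $\bar u>0$. The left side of \eqref{eq:attain} therefore equals $\psi(\bar u)$, and \eqref{eq:attain} is Lemma \ref{lem:gibbs} for the function $A+\bar u(H-B)$.
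\end{proof}

\subsection{Proofs for Section \ref{sec:analysis}}

\subsubsection{Regret Bounds and Oracle-Type Inequalities}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put
\[
\Delta(\theta)=\big[L_v(\theta)-L_v(\rho)\big]-\big[L_{n,v}(\theta)-L_{n,v}(\rho)\big].
\]
For each $\theta$, the second bracket is the average of the independent variables
\[
(\delta_{y,i}-v\,\delta_{c,i})\big(f_{G,\rho}(X_i)-f_\theta(X_i)\big),\qquad i=1,\dots,n,
\]
and the first bracket is its expectation. By \eqref{eq:scores} these variables are at most $M(v)/(2\kappa)$ in absolute value, so \eqref{eq:hoeffding} gives $E\,e^{\lambda\Delta(\theta)}\le e^{\lambda^2M(v)^2/(8n\kappa^2)}$. Integrate over $\pi$ and apply Tonelli's theorem and Markov's inequality. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:event}
\int e^{\lambda\Delta}\,d\pi\le e^{\lambda r(v,\epsilon)}.
\end{equation}

This event does not involve $u$. On it, take any $u\ge0$ and let $g(\theta)=\Delta(\theta)+L_{n,u}(\theta)-L_{n,u}(\rho)$. Since $L_{n,u}-L_{n,v}=(u-v)K_n$, the quantity to be bounded is $g(\rh{u})$. We have
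\[
e^{\lambda g(\rh{u})}\le\int e^{\lambda g}\,d\rh{u}
=\frac{e^{-\lambda L_{n,u}(\rho)}}{\int e^{-\lambda L_{n,u}}\,d\pi}\int e^{\lambda\Delta}\,d\pi
\le e^{\KL(\rho,\pi)}\,e^{\lambda r(v,\epsilon)}.
\]
The first step is Jensen's inequality and the second is the definition \eqref{eq:posterior}. The third bounds the ratio by Lemma \ref{lem:gibbs} and the integral by \eqref{eq:event}. Taking logarithms finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Part (b). By Lemma \ref{lem:gibbs} the minimum is attained at the non-random measure $\rho^*_{\lambda,u}$. Apply Lemma \ref{lem:key} to this measure with $v=u$.

Part (a). If $B=\infty$, then $\hat u=0$ and the claim follows from part (b) with $u=0$. Otherwise let $\rho\in\mathcal{E}_B$ be the non-random minimizer supplied by Lemma \ref{lem:price}. By Lemma \ref{lem:key} with $v=0$ and $u=\hat u$, together with \eqref{eq:slack}, with probability at least $1-\epsilon/2$,
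\[
R(\rh{\hat u})\le R(\rho)+\frac1\lambda\KL(\rho,\pi)+r(0,\epsilon/2)+\hat u\big[K_n(\rho)-B\big].
\]
Since $E\,K_n(\rho)=K(\rho)\le B$, \eqref{eq:scores} and \eqref{eq:hoeffding} give $K_n(\rho)-B\le s(\epsilon/2)$ with probability at least $1-\epsilon/2$. As $\hat u\ge0$, the claim holds on the intersection of the two events.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a). Each of the three terms on the right is at least the corresponding term in Theorem \ref{thm:sharp} (a). The minimum is attained by Lemma \ref{lem:price}, or by Lemma \ref{lem:gibbs} if $B=\infty$, applied with $\lambda/2$.

Part (b). On the event of Theorem \ref{thm:sharp} (b), every $\rho\in\Ppi$ with $K(\rho)\le K(\rh{u})$ satisfies
\[
R(\rh{u})\le R(\rho)+\frac1\lambda\KL(\rho,\pi)+r(u,\epsilon).
\]
The minimum over these $\rho$ is attained by Lemma \ref{lem:price}. Indeed, $\pi\{K<K(\rh{u})\}>0$ because $K$ is not $\pi$-almost surely constant and $\rh{u}$ is equivalent to $\pi$.

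It remains to compare remainders. The Cauchy--Schwarz inequality gives $M(u)^2\le(1+u)(M_y^2+uM_c^2)$, and so
\begin{equation}\label{eq:cs}
M(u)^2=\frac{M(u)^2}{1+u}+\frac{uM(u)^2}{1+u}\le M_y^2+uM_c^2+uM(u)^2.
\end{equation}
Consequently
\[
r(u,\epsilon)\le u\,\frac{\lambda M(u)^2}{8n\kappa^2}+\Big[\frac{\lambda(M_y^2+uM_c^2)}{8n\kappa^2}+\frac1\lambda\log\frac1\epsilon\Big]\le uU_1+U_2.\qedhere
\]
\end{proof}

\subsubsection{Normal Prior}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
Positive rescaling of $\theta$ does not change $f_\theta$, so take $\|\theta\|=1$. Let $\tilde\rho=N(\theta,I_q/(4nq))$. The formula for the divergence between normal laws gives
\[
\KL(\tilde\rho,\pi)=\frac12\Big[q\|\theta\|^2+\frac{q}{4n}-q+q\log(4n)\Big]=d_n.
\]

Draw $\theta'\sim\tilde\rho$ independently of $X$. We first rule out ties. For a unit vector $z\perp\theta$, apply Assumption \ref{as:normal} to the pair $\theta\cos t\pm z\sin t$ and let $t\downarrow0$. This gives $P[\phi(X)^\intercal\theta=0,\ \phi(X)^\intercal z\ne0]=0$. Letting $z$ run through an orthonormal basis of $\theta^\perp$ shows that $\phi(X)^\intercal\theta\ne0$ almost surely on $\{\phi(X)\ne0\}$. The same holds for $\theta'$, which has a density. On $\{\phi(X)=0\}$ the two rules agree. Hence, up to a null set, they disagree only when $(\phi(X)^\intercal\theta)(\phi(X)^\intercal\theta')<0$, and
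\[
P\big[f_{\theta'}(X)\ne f_\theta(X)\big]\le\nu\,E\Big\|\frac{\theta'}{\|\theta'\|}-\theta\Big\|\le2\nu\,E\|\theta'-\theta\|\le\frac{\nu}{\sqrt n}.
\]
Here we used $|1-\|\theta'\||\le\|\theta'-\theta\|$ and $E\|\theta'-\theta\|^2=1/(4n)$.

Assumption \ref{as:data} gives $E[Y_d\mid X]=E[Y\mid X,D=d]$, so $|E[Y_1-Y_0\mid X]|\le M_y$. Likewise $|E[C_1-C_0\mid X]|\le M_c$. It follows that
\begin{equation}\label{eq:smooth}
L_a(\tilde\rho)\le L_a(\theta)+\frac{\nu M(a)}{\sqrt n}\qquad\text{for every }a\ge0.
\end{equation}

For part (b), insert $\tilde\rho$ in Theorem \ref{thm:sharp} (b), apply \eqref{eq:smooth} with $a=u$, and use $K(\theta)\le K(\rh{u})$. For part (a), apply \eqref{eq:attain} with $(A,H,\lambda)$ replaced by $(R,K,\lambda/2)$, and then \eqref{eq:smooth} with $a=u^*$ and $K(\theta)\le B$:
\begin{align*}
\min_{\rho\in\mathcal{E}_B}\Big\{R(\rho)+\frac2\lambda\KL(\rho,\pi)\Big\}
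&\le R(\tilde\rho)+u^*\big[K(\tilde\rho)-B\big]+\frac{2d_n}\lambda\\
&\le R(\theta)+\frac{\nu M(u^*)}{\sqrt n}+\frac{2d_n}\lambda .
\end{align*}
If $B=\infty$, then $u^*=0$ and $\tilde\rho\in\mathcal{E}_B$, so the same holds with the bracketed term omitted. The left side is at least the minimum in Theorem \ref{thm:sharp} (a), which proves the claim. In both parts the event does not depend on $\theta$.
\end{proof}

\paragraph{Comparison with Pellatt's Theorem 4.3.}
At $\lambda=\kappa\sqrt{nq}/M_y$, the remainder in Corollary \ref{cor:normal} (a) equals
\[
\frac{\nu M(u^*)}{\sqrt n}+\frac{M_y}{\kappa}\sqrt{\frac qn}\Big[\log(4n)+\frac1{4n}+\frac18\Big]+\frac{M_y\log(2/\epsilon)}{\kappa\sqrt{nq}}+\hat u\,s(\epsilon/2).
\]
Pellatt's remainder is this expression with $1/8$, $\log(2/\epsilon)$ and $s(\epsilon/2)$ increased to $1/4$, $2\log(3/\epsilon)$ and $s(\epsilon/3)$. At $\lambda=\kappa\sqrt{nq}/M(u)$, the remainder in part (b) equals
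\[
\frac{M(u)}{\kappa\sqrt n}\Big[\kappa\nu+\sqrt q\Big(\log(2\sqrt n)+\frac1{8n}+\frac18\Big)+\frac{\log(1/\epsilon)}{\sqrt q}\Big].
\]
In Pellatt's remainder, $\log(1/\epsilon)$ is increased to $(1+u)\log(4/\epsilon)$, and the nonnegative terms $\sqrt{\log(4/\epsilon)/2}$ and $u\sqrt{2\log(8\sqrt n/\epsilon)}$ are added inside the square brackets. The constant $1/8$ is replaced by $u/2+(M_y^2+uM_c^2)/(8M(u)^2)$, which is at least $1/8$ by \eqref{eq:cs}. Both of his bounds therefore follow.

\begin{thebibliography}{99}

\bibitem[Alquier et al.(2016)]{ARC}
Alquier, P., Ridgway, J., and Chopin, N. (2016). On the properties of variational approximations of Gibbs posteriors. \emph{Journal of Machine Learning Research}, 17. arXiv:1506.04091.

\bibitem[Catoni(2007)]{Catoni}
Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series, 56.

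\bibitem[Chamon et al.(2021)]{Chamon}
Chamon, L. F. O., Paternain, S., Calvo-Fullana, M., and Ribeiro, A. (2021). Constrained learning with non-convex losses. arXiv:2103.05134.

\bibitem[Everett(1963)]{Everett}
Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Operations Research}, 11(3):399--417.

\bibitem[Freund et al.(2004)]{Freund}
Freund, Y., Mansour, Y., and Schapire, R. E. (2004). Generalization bounds for averaged classifiers. \emph{Annals of Statistics}, 32(4):1698--1722.

\bibitem[Gr\"unwald and Mehta(2020)]{GM}
Gr\"unwald, P. D. and Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{Journal of Machine Learning Research}, 21. arXiv:1605.00252.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.

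\bibitem[Kitagawa et al.(2022)]{KLR}
Kitagawa, T., Lopez, H., and Rowley, J. (2022). Stochastic treatment choice with empirical welfare updating. arXiv:2211.01537.

\bibitem[Kitagawa and Tetenov(2018)]{KT}
Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86(2):591--616.

\bibitem[Lever et al.(2010)]{Lever}
Lever, G., Laviolette, F., and Shawe-Taylor, J. (2010). Distribution-dependent PAC-Bayes priors. In \emph{Algorithmic Learning Theory}, pages 119--133.

\bibitem[Maurer(2004)]{Maurer04}
Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

\bibitem[Maurer(2024)]{Maurer24}
Maurer, A. (2024). Generalization of Hamiltonian algorithms. arXiv:2405.14469.

\bibitem[Pellatt(2022)]{Pellatt}
Pellatt, D. F. (2022). PAC-Bayesian treatment allocation under budget constraints. arXiv:2212.09007. Numbering refers to the version of June 2023.

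\bibitem[Seeger(2002)]{Seeger}
Seeger, M. (2002). PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{Journal of Machine Learning Research}, 3:233--269.

\bibitem[Wang and Yang(2026)]{WangYang}
Wang, C. and Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

\bibitem[Zhang(2006)]{Zhang}
Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52(4):1307--1321.

\end{thebibliography}

\end{document}
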